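# The minimax regret of restless Markov bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider restless bandits in which each of $K$ arms is an unknown Markov chain on $S$ states, seen only when pulled. The learner competes with the best policy that knows the chains. We determine how the minimax regret depends jointly on $K$, the mixing time $\tau$ and the horizon $T$. Once $T$ exceeds a polynomial in $K$ and $\tau$, it is $\sqrt{K\tau T}$, up to factors polynomial in $S$ and $\log T$, and this rate is attained without knowing $\tau$. For a fixed number of states, this closes up to logarithms the gap left open by Ortner, Ryabko, Auer and Munos (2012). The upper bound shares data between all observation lags. The lower bound shows that the mixing time enters multiplicatively, however many arms there are.

**Keywords:** restless bandits, Markov chains, mixing time, minimax regret.

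## 1. Introduction

A restless Markov bandit consists of $K$ independent Markov chains, called arms, which move in every round whatever the learner does. In each of $T$ rounds the learner pulls one arm, sees its state and collects a reward that depends on that state. The transition matrices are unknown. Regret is measured against the best policy that knows them and obeys the same observation rule.

The standard example is a radio that can sense one channel at a time. A channel found free is likely to remain free for a while, so a good policy switches channels according to what it has recently seen. It can earn much more than any fixed channel. Long memory makes these gains possible, but it also slows estimation. Whether it must increase the regret is unclear at first sight, since the learner and its competitor face the same trajectories and neither can alter them.

Restless bandits go back to Whittle (1988). Much of the learning literature uses a restricted competitor, such as the best fixed arm (Tekin and Liu, 2012) or the myopic policy (Barak et al., 2026). Against the optimal policy, Ortner et al. (2012) proved the upper bound $\tilde O(KS\tau^{3/2}\prod_i(4D_i)\sqrt T)$, where $D_i$ is the largest expected hitting time of arm $i$, and the lower bound $\Omega(\sqrt{KST})$. They posed the gap as an open problem and asked whether the $D_i$ are needed. They also noted that their analysis estimates the $n$-step transition probabilities separately for every lag $n$.

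Bayesian bounds were later given by Jung and Tewari (2019) and Jung et al. (2019). Wang et al. (2020) obtained a $T^{2/3}$ bound with polynomial constants for birth–death chains, and described how the exponential factor above can be made polynomial. They too single out the difficulty of using observations taken at different lags. To our knowledge, the optimal dependence on the mixing time has remained undetermined.

We prove that the minimax rate is $\sqrt{K\tau T}$, up to factors polynomial in $S$ and $\log T$. For the upper bound, we show that all sequences $n\mapsto P^n(x,y)$, over all stochastic matrices $P$ of size $S$, lie close to one linear space of dimension $O(S^4\log^2T)$. Observing an arm at many different lags therefore costs only a factor polynomial in $S$ and $\log T$. For the lower bound, we give one construction for $K\gtrsim\tau$ and another for $K\lesssim\tau$.

Section 2 fixes the model and states the tools. Section 3 contains the algorithm and its guarantee, and Section 4 the lower bounds. Section 5 discusses the results and their limits. Proofs are in the appendix.

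## 2. Setting and preliminaries

Write $[n]=\{1,\dots,n\}$ and $L=\log T$, with $T\ge3$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The squared Hellinger distance is $\mathcal H(\mu,\mu')=\sum_y(\sqrt{\mu(y)}-\sqrt{\mu'(y)})^2$.

A model $M=(P_1,\dots,P_K)$ is a tuple of stochastic matrices on $[S]$. The arms $(X^i_t)_{t\ge0}$ are independent chains with these matrices. In round $t\ge1$ the learner chooses $I_t$, observes $X_t^{I_t}$ and earns $r_t=r(I_t,X_t^{I_t})\in[0,1]$. The function $r$ is known. Arms with fewer than $S$ states are padded with unreachable copies of a state.

For a product distribution $b$, let $V_n(b)$ be the optimal expected reward over $n$ rounds when $M$ is known and $X_0\sim b$ is unobserved. We write $bP^n$ for the law of $X_n$. The regret from the initial state $x_0$ is

$$R(T)=V_T(\delta_{x_0})-\mathbb E\sum_{t=1}^Tr_t .$$

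### 2.1 Variants of the regret

Ortner et al. (2012) use $T$ times the optimal average reward in place of $V_T$. By Proposition 2 below, the two benchmarks differ by at most $CS\tau\log(2K)$, which affects none of our bounds.

They also allow random rewards in $[0,1]$ with unknown state-dependent means. To cover this case, replace each reward by a bit with the same mean and append the bit to the state. This doubles $S$ and changes neither the mixing time nor the optimal value.

### 2.2 Mixing assumption

Like Ortner et al. (2012), we allow periodic arms and measure mixing within cyclic classes.

**Definition 1.** A stochastic matrix $P$ is *$\tau$-mixing* if, for some divisor $d$ of $\tau$, its states can be split into classes indexed by $\mathbb Z/d\mathbb Z$ such that:

1. every transition leads from a class to the next one;
2. $\|P^\tau(x,\cdot)-P^\tau(x',\cdot)\|_{TV}\le1/2$ whenever $x,x'$ are in the same class.

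The mixing time $\tau(M)$ is the least $\tau$ for which all arms are $\tau$-mixing.

Arms with i.i.d. states have $\tau(M)=1$. For irreducible aperiodic arms we take $d=1$, and $\tau(M)$ is at most the largest of their usual mixing times. No lower bound on transition or stationary probabilities is assumed.

Call a product distribution *pure* if each factor is carried by a single class. The *orbit* of a pure $b$ consists of all pure distributions carried by the same classes as $bP^n$, for some $n\ge0$. It contains every belief that can be reached from $b$. For aperiodic arms, all product distributions form one orbit.

### 2.3 Toolbox

**Proposition 2.** *Let $\tau(M)\le\tau$ and let $b$ be pure. There is $\rho=\rho(M,b)\in[0,1]$ such that, for all $n$ and all $b'$ in the orbit of $b$,*

$$|V_n(b')-n\rho|\le\Lambda(\tau):=CS\tau\log(2K).$$

The proof runs a policy on simulated arms until they merge with the real ones. Hong et al. (2023) use this device for planning with fully observed arms. See also Wang et al. (2020).

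Our treatment of lags starts from a classical fact.

**Theorem 3 (Dmitriev and Dynkin, 1946; see also Kellogg and Stephens, 1978).** *For $S\ge3$, every eigenvalue $\mu$ of an $S\times S$ stochastic matrix satisfies $\operatorname{Re}\mu+|\operatorname{Im}\mu|\tan(\pi/S)\le1$.*

It implies that a slowly decaying mode must have a frequency close to a fraction with small denominator. This gives the next result.

**Proposition 4.** *Let $3\le S\le T$. There is a subspace $\mathcal V\subset\mathbb R^T$ of dimension at most $CS^4L^2$ with the following property. For every $S\times S$ stochastic matrix $P$ and all $x,y$, the sequence $(P^n(x,y))_{n\in[T]}$ is within $T^{-2}$ of $\mathcal V$ in the supremum norm.*

An analogous approximation for real spectra underlies spectral filtering (Hazan et al., 2017). We combine Proposition 4 with the bucketing argument of Russo and Van Roy (2013).

**Proposition 5.** *Let $3\le S\le T$, $m\le T$ and $\beta\ge1$. Let $P,Q_1,\dots,Q_m$ be stochastic matrices and let $(x_u,n_u)\in[S]\times[T]$. Put $\mathcal H_u(Q)=\mathcal H(P^{n_u}(x_u,\cdot),Q^{n_u}(x_u,\cdot))$. If $\sum_{v<u}\mathcal H_v(Q_u)\le\beta$ for every $u\le m$, then*

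$$\sum_{u\le m}\mathcal H_u(Q_u)\le C\beta S^6L^5 .$$

## 3. Algorithm and regret upper bounds

The algorithm is a form of optimistic maximum likelihood (Liu et al., 2022). Let $\mathcal G$ be the set of stochastic matrices whose entries are multiples of $T^{-5}$, and let $\beta=\log(KT|\mathcal G|)$.

For a round $t>K$, let $x_t$ be the state in which arm $I_t$ was last seen, $n_t$ the time since then, and $y_t$ the new observation. Define

$$\mathcal L^i_t(Q)=\sum_{K<u\le t,\ I_u=i}\log Q^{n_u}(x_u,y_u).$$

Given the last observation of each arm and its age, a model $M'$ determines a pure belief $b_t^{M'}$ about $X_t$.

> **Algorithm 1.** *Input:* $K,S,T$ and a number $\bar\tau$.
>
> Pull each arm once. Then repeat the following phase, where $s$ is the number of rounds played so far.
>
> 1. For each arm, set $\mathcal C^i=\{Q\in\mathcal G:\mathcal L_s^i(Q)\ge\max_{\mathcal G}\mathcal L_s^i-\beta\}$.
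> 2. Among the models $M'\in\prod_i\mathcal C^i$ with $\tau(M')\le2\bar\tau$, choose one that maximizes $\rho(M',b_s^{M'})$. If there is none, play arbitrarily until the end.
> 3. Follow an optimal policy of $M'$ for the remaining horizon. In each round compute
> $$w_t=\max_{Q,Q'\in\mathcal C^{I_t}}\mathcal H\big(Q^{n_t}(x_t,\cdot),Q'^{\,n_t}(x_t,\cdot)\big).$$
> 4. End the phase when its $w_t$ sum to at least $1$, or when an observation has probability zero under $M'$.

**Theorem 6.** *If $\tau(M)\le\bar\tau$, then from every initial state Algorithm 1 satisfies*

$$R(T)\le CS^{9/2}L^{7/2}\sqrt{K\,\tau(M)\,T}+CS^9L^7K\bar\tau .$$

The first term involves the true mixing time, so $\bar\tau$ may be a very loose bound. Boone and Zhang (2024) pursue this kind of adaptation for the bias span of a Markov decision process.

**Corollary 7.** *Write $\tau=\tau(M)$.*

1. *Known mixing time. With $\bar\tau=\tau$, we have $R(T)\le CS^{9/2}L^{7/2}\sqrt{K\tau T}$ for every $T$.*
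2. *Unknown mixing time. With $\bar\tau=\sqrt{T/K}$, we have $R(T)\le CS^9L^7\sqrt{K\tau T}$ whenever $T\ge K\tau^2$.*

In the first case, the second term of Theorem 6 exceeds the first only when $S^9L^7K\tau>T$, and then $R(T)\le T$ suffices. The second case follows by substitution.

## 4. Lower bounds for the regret

**Theorem 8.** *Let $K\ge6$, $S\ge30$, $\tau\ge1$ be integers and let $T\ge CK\tau^{11}$. For every learner there is an instance with $\tau(M)\le\tau$ on which*

$$R(T)\ge c\,L^{-3/2}\sqrt{K\tau T}.$$

Together with Corollary 7, this determines the minimax rate for every ratio of $K$ to $\tau$. The theorem follows from two constructions.

**Proposition 9 (many arms).** *Let $m\ge2$ be an integer, $K\ge256mL$ and $T\ge CKm$. For every learner there is an instance with $K$ aperiodic two-state arms and $\tau(M)\le m$ on which $R(T)\ge c\sqrt{KmT}/L$.*

Here there are too many arms to monitor, and the learner must find out which ones deserve attention. With few arms, all of them can be monitored cheaply and a different obstacle is needed.

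**Proposition 10 (few arms).** *There is an absolute $\eta>0$ with the following property. Let $k\ge2$ be even, let $m\ge k/\eta$ be an integer and let $T\ge Ckm^{11}$. For every learner there is an instance with $k+4$ arms, at most $30$ states per arm and $\tau(M)\le30m$, on which $R(T)\ge c\sqrt{kmT}$. This remains true if arms of reward zero are added.*

In this construction, $k$ slow arms have long and rare good spells. Each is slightly more likely to be good at one unknown parity of time. Two consecutive looks at a good arm are very informative about that parity. The four auxiliary arms make such looks costly, so that an efficient policy follows a good arm only at even lags. It can then learn the parity only by counting good spells.

## 5. Discussion

### 5.1 Comparison with known bounds

Logarithmic factors are omitted in the table.

| Source | Upper bound | Lower bound |
|---|---|---|
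| Ortner et al. (2012) | $KS\tau^{3/2}\prod_i(4D_i)\sqrt T$ | $\sqrt{KST}$ |
| Wang et al. (2020), birth–death arms | $(K/\pi_{\min}+S^3/\gamma^2)\,T^{2/3}$ | – |
| This paper | $S^{9/2}\sqrt{K\tau T}$ | $\sqrt{K\tau T}$ |

Here $\pi_{\min}$ is the least stationary probability, and $\gamma$ is a spectral gap taken uniformly over a neighbourhood of the true chains.

Our bound involves neither hitting times nor $\pi_{\min}$. Its dependence on $\tau$ rests on Proposition 4. Estimating each lag up to the mixing time separately would multiply the number of parameters by about $\tau$, and our analysis would then lose another factor $\sqrt\tau$.

### 5.2 Limits of the results

We do not determine the optimal power of $S$. The lower bound is proved only for $T\ge CK\tau^{11}$, and we have not optimized this exponent. Proposition 10 uses arms of periods $5$, $10$ and $15$. If all arms are required to be aperiodic, our bounds match only for $K\gtrsim\tau$. Finally, Algorithm 1 is not computationally efficient.

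## 6. Conclusions

For a fixed number of states and long horizons, the minimax regret of restless Markov bandits is $\tilde\Theta(\sqrt{K\tau T})$. A learner can attain it without being told $\tau$. Although its actions never influence the arms, slow mixing costs it a full factor $\sqrt\tau$ over the i.i.d. rate.

## Appendix A. Proofs

### A.1 Proof of Proposition 2

We may take $\tau=\tau(M)$. Suppose that a pull reveals the whole past trajectory of the pulled arm. By the Markov property, beliefs about current states are unchanged. The dynamic programming recursion is therefore unchanged, and so is $V_n$.

Let $b',b''$ be carried by the same classes, and let the real arms $X$ start from $b''$. Simulate independent arms $Y$ from $b'$. Let $Z^i$ follow $Y^i$ until the first time $\theta_i$ at which $Y^i=X^i$, and follow $X^i$ afterwards. Then $Z$ has the law of the system started from $b'$. A pull of arm $i$ in round $t$ allows the player to compute $Z^i_t$, so it can run on $Z$ an optimal policy for $b'$. Hence

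$$V_n(b')-V_n(b'')\le\mathbb E\max_i\theta_i .$$

Two laws on $[S]$ at total variation distance at most $1/2$ satisfy $\sum_y\mu(y)\mu'(y)\ge\sum_y\min(\mu(y),\mu'(y))^2\ge1/(4S)$. Thus $\mathbb P(\max_i\theta_i>l\tau)\le Ke^{-l/(4S)}$, and $\mathbb E\max_i\theta_i\le CS\tau\log(2K)$.

For general $b',b''$ in the orbit, choose $l<\tau$ so that $b''P^l$ is carried by the same classes as $b'$. We have $V_n(b'')\ge V_{n+l}(b'')-l\ge V_n(b''P^l)-l$. Hence $V_n$ oscillates by at most $\Lambda(\tau)$ on the orbit.

The orbit is closed under belief updates. So $\sup V_n$ is subadditive in $n$ and $\inf V_n$ is superadditive, both taken over the orbit. By Fekete's lemma they have a common growth rate $\rho$, and $\inf V_n\le n\rho\le\sup V_n$. ∎

### A.2 Proof of Proposition 4

*Location of the eigenvalues.* Let

$$\Omega=\{0\}\cup\{\zeta e^{-z}:\ \zeta^q=1\text{ for some }q\in[2S],\ |z|\le S\operatorname{Re}z\}.$$

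Let $\mu\neq0$ be an eigenvalue of $P$ and put $\alpha=\pi/S$. By Dirichlet's approximation theorem, there is $q\in[2S]$ with $\varphi:=|\arg\mu^q|\le\alpha$. Theorem 3 applied to $P^q$ gives $|\mu|^q\cos(\alpha-\varphi)\le\cos\alpha$. Therefore

$$q\log(1/|\mu|)\ge\int_{\alpha-\varphi}^{\alpha}\tan u\,du\ge\alpha\varphi/2 .$$

Write $\mu=\zeta e^{-z}$ with $\zeta^q=1$ and $|\operatorname{Im}z|=\varphi/q$. Then $|\operatorname{Im}z|\le(2S/\pi)\operatorname{Re}z$, so $\mu\in\Omega$.

*Single exponentials.* Partition $[T]$ using at most $CSL$ intervals $I=[a,a+a/(2S))$. Let $\mathcal V$ be spanned by the real and imaginary parts of the sequences $\mathbf 1_I(n)\zeta^nn^s$. Here $\zeta$ ranges over roots of unity of order at most $2S$, and $0\le s<s_0:=\lceil20SL\rceil$. Its dimension is at most $CS^4L^2$.

Let $\mu=\zeta e^{-z}\in\Omega$, let $n\in I$ and put $u=a\operatorname{Re}z$. Then $|z(n-a)|\le u/2$. Truncating the Taylor series of $e^{-zn}$ at $a$ leaves an error of at most

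$$e^{-u}\sum_{s\ge s_0}\frac{(u/2)^s}{s!}\le2^{-s_0}.$$

So $(\mu^n)_n$ is within $2^{-s_0}$ of $\mathcal V+i\mathcal V$.

*Matrices.* The set $\Omega$ is star-shaped about $0$ and contains the disc of radius $e^{-\pi}$. Each of its points is therefore an endpoint of a segment of length $\epsilon=T^{-5}$ inside $\Omega$.

In a Schur decomposition of $P$, move the diagonal entries one at a time along such segments. This gives points $\mu_1,\dots,\mu_S\in\Omega$ at mutual distance at least $\epsilon/(2S)$, since each earlier point excludes a length of at most $\epsilon/S$.

In the maximum row-sum norm, the resulting matrix satisfies $\|\tilde P-P\|\le\sqrt S\epsilon$. Hence $\|\tilde P^n-P^n\|\le(1+\sqrt S\epsilon)^T-1\le T^{-2}/2$ for $n\le T$. Moreover,

$$\tilde P^n=\sum_j\mu_j^n\prod_{l\ne j}\frac{\tilde P-\mu_lI}{\mu_j-\mu_l},$$

and each product has norm at most $(6S/\epsilon)^S\le T^{8S}$. Replace each $\mu_j^n$ by its approximation and take real parts. The additional error is at most $ST^{8S}2^{-s_0}\le T^{-2}/2$. ∎

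### A.3 Proof of Proposition 5

Fix states $x,y$ and a level $a\in\{1,\frac12,\frac14,\dots,a_0\}$, where $a_0\in(1/(2T),1/T]$. Consider the indices $u$ with $x_u=x$ and $p_u:=P^{n_u}(x,y)\in(a/2,a]$. For $a=a_0$, use the interval $[0,a_0]$ instead. There are at most $CS^2L$ such groups. It suffices to show that coordinate $y$ contributes at most $C\beta S^4L^4$ within each group.

Let $\ell(z)=\min(z^2/a,|z|)$. From $(\sqrt q-\sqrt p)^2=(q-p)^2/(\sqrt q+\sqrt p)^2$, we obtain for $q\in[0,1]$

$$\ell(q-p_u)/6\le(\sqrt q-\sqrt{p_u})^2\le2\ell(q-p_u)+1/T.\tag{1}$$

Let $D=\dim\mathcal V$, and let $\phi_u\in\mathbb R^D$ list the values at $n_u$ of an orthonormal basis of $\mathcal V$. Then $\|\phi_u\|\le1$. Process the indices of the group in order. Put $u$ into the first bucket $B$ for which

$$\phi_u^\top\Big(T^{-4}I+\sum_{v\in B}\phi_v\phi_v^\top\Big)^{-1}\phi_u>1,$$

and open a new bucket if there is none. Each insertion into an existing bucket at least doubles the determinant of its matrix. So every bucket has at most $CDL$ elements.

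Suppose that $u$ enters bucket number $j\ge2$, and let $f_v=Q_u^{n_v}(x,y)-p_v$. By Proposition 4, there is $\vartheta$ with $\|\vartheta\|\le3\sqrt T$ and $|f_v-\langle\vartheta,\phi_v\rangle|\le2T^{-2}$ for all $v$. For each of the first $j-1$ buckets, with its contents at that moment, Cauchy–Schwarz gives

$$\langle\vartheta,\phi_u\rangle^2\le T^{-4}\|\vartheta\|^2+\sum_{v\in B}\langle\vartheta,\phi_v\rangle^2 .$$

Hence $f_u^2\le4\sum_{v\in B}f_v^2+CT^{-3}$.

As a function of $z^2$, $\ell(z)$ is increasing and concave and vanishes at zero. It is thus subadditive, and $\ell(f_u)\le4\sum_{v\in B}\ell(f_v)+C/T$. Average over the $j-1$ buckets and use (1) with the hypothesis. This gives

$$\ell(f_u)\le\frac{24\beta}{j-1}+\frac CT .$$

In the first bucket, $\ell(f_u)\le1$. Summing over buckets and applying (1) again bounds the contribution of the group by $C\beta DL^2\le C\beta S^4L^4$. ∎

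### A.4 Proof of Theorem 6

We may assume $S\ge3$. We may also assume $K,S,\bar\tau\le T$, since otherwise the bound exceeds $T$. Write $\tau=\tau(M)$.

*Rounding.* Round each $P_i$ to a matrix in $\mathcal G$ without enlarging its support, moving each row by at most $ST^{-5}$ in total variation. The law of all trajectories changes by at most $T^{-2}$, so the regret changes by at most $2$. Within a class, rows of the $\tau$-th power are now at distance at most $0.6$. By submultiplicativity of this coefficient, the rounded arms are $2\tau$-mixing.

We therefore assume that $P_i\in\mathcal G$ and $\tau(M)\le2\tau$. Set $\Lambda=\Lambda(2\tau)$ and $\bar\Lambda=\Lambda(2\bar\tau)$.

*Confidence sets.* Let $H_t^i(Q)$ be the sum of $\mathcal H(P_i^{n_u}(x_u,\cdot),Q^{n_u}(x_u,\cdot))$ over the pulls of arm $i$ in rounds $K<u\le t$. Let $d^i_t(Q)=\mathcal L^i_t(Q)-\mathcal L^i_t(P_i)$. Both $e^{d^i_t}$ and $e^{(d^i_t+H^i_t)/2}$ are nonnegative supermartingales. By Ville's inequality, with probability at least $1-2/T$,

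$$d^i_t(Q)\le\beta\quad\text{and}\quad d^i_t(Q)+H^i_t(Q)\le2\beta\qquad\text{for all }i,t\text{ and }Q\in\mathcal G.\tag{2}$$

Stop the process at the end of the first round in which (2) fails. This affects the expected regret by at most $2$. All sums below run over rounds $t>K$ up to this stopping time.

At the start of a phase, $P_i\in\mathcal C^i$, and every $Q\in\mathcal C^i$ has $H^i(Q)\le3\beta$. By the termination rule, $H^i_{t-1}(Q)\le3\beta+1$ in every round $t$ of the phase. By the triangle inequality, $w_t$ is at most four times the largest squared Hellinger distance between a member of $\mathcal C^{I_t}$ and the truth. Proposition 5, applied to each arm, gives

$$\sum_tw_t\le E:=CKS^8L^6.$$

An observation that is impossible under $M'$ has true conditional probability at most $w_t$. The expected number of phases is therefore at most $1+2E$.

*Decomposition.* Let $\rho$ be the true gain, and let $\rho'_t$ be the gain of the model $M'$ used in round $t$. Optimism gives $\rho'_t\ge\rho$. Put

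$$h_t=V^M_{T-t}(b^M_t)-(T-t)\rho .$$

Within each phase, define $h'_t$ in the same way from $M'$, setting it to $0$ after an impossible observation. Proposition 2 gives $|h_t|\le\Lambda$ and $|h'_t|\le\bar\Lambda$.

Let $p_t$ and $p'_t$ be the conditional laws of $y_t$ under $M$ and $M'$. Write $\mathbb E_t$ and $\operatorname{Var}_t$ for the mean and variance under $p_t$. View $g_t=r_t+h'_t$ as a function of $y_t$, and put $e_t=\langle p'_t-p_t,g_t\rangle$. The Bellman equations give, for some $\gamma_t\ge0$,

$$\mathbb E_t[r_t+h_t]=\rho+h_{t-1}-\gamma_t,\qquad\mathbb E_t[r_t+h'_t]=\rho'_t+h'_{t-1}-e_t.\tag{3}$$

Set $A=\mathbb E\sum_t(\rho'_t-\rho+\gamma_t)$ and $U=\mathbb E\sum_t|e_t|$. Telescope the first identity, and telescope the difference of the two within phases. This yields

$$R(T)\le A+C(K+\Lambda),\qquad A\le U+C\bar\Lambda E.\tag{4}$$

*Variance.* We use a total-variance argument in the style of Azar et al. (2017). Centre $g_t$ under $p_t$ and write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. This gives $|e_t|\le2\sqrt{w_t\operatorname{Var}_tg_t}+C\bar\Lambda w_t$. With $\Theta=\mathbb E\sum_t\operatorname{Var}_tg_t$, it follows that

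$$U\le2\sqrt{E\Theta}+C\bar\Lambda E.\tag{5}$$

Any adapted sequence with $|Y_t|\le B$ satisfies

$$\operatorname{Var}_tY_t\le\mathbb E_tY_t^2-Y_{t-1}^2+2B|\mathbb E_tY_t-Y_{t-1}|.$$

By (3), the drift of $h$ is at most $1+\gamma_t$ in absolute value. The drift of $h'-h$ is $\rho'_t-\rho+\gamma_t-e_t$. Apply the inequality to both sequences, the second one phase by phase. Since $g_t=r_t+h_t+(h'_t-h_t)$,

$$\Theta\le C\big(\Lambda T+\bar\Lambda^2E+\bar\Lambda(A+U)\big).$$

With (4) and (5), this gives $U\le C\big(\sqrt{\Lambda ET}+\bar\Lambda E+\sqrt{\bar\Lambda EU}\big)$. Hence $U\le C(\sqrt{\Lambda ET}+\bar\Lambda E)$, and (4) finishes the proof. ∎

### A.5 Proof of Proposition 9

Put $p=1/m$, $\lambda=1-p$ and $\delta=c_0\sqrt{Km/T}/L$, with $c_0$ small. Each arm has states $\{0,1\}$, pays its state, starts at $0$ and has second eigenvalue $\lambda$. Its stationary mean $p_i$ is $p$ if the arm is *good* and $(1-\delta)p$ if it is *bad*. Arms are good independently with probability $\gamma=8mL/K\le1/32$.

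A pull of arm $i$ at lag $n$ from a last observed state $x$ has mean $p_iv+u$, where $v=1-\lambda^n$ and $u=x\lambda^n$. Let $N_i$ be the sum of $v$ over the pulls of arm $i$. Since $v\le n/m$, we have $N_i\le T/m$. Let $N=\sum_iN_i=N_{\rm good}+N_{\rm bad}$, and let $U$ be the sum of $u$ over all pulls. The expected reward $G$ satisfies

$$G=p\,\mathbb E[N-\delta N_{\rm bad}]+\mathbb EU,\qquad N+U\le T,\qquad\mathbb EU\le\lambda G.$$

The last inequality holds because each observed $1$ contributes at most $\lambda$ to $U$. These relations give $G\le\mathbb E[N-\delta N_{\rm bad}]$ and $G\le T-\lambda\mathbb EN$. Therefore

$$G\le\mathbb EN,\qquad(1+\lambda)G\le T-\lambda\delta\,\mathbb EN_{\rm bad}.\tag{6}$$

With probability at least $1-1/T$, there are at least $mL$ good arms. An informed player cycles through them, leaving an arm when it shows $0$. For this player, $\mathbb EU\ge\lambda G-1$. Also $N+U\ge T-mL-1$, because $\lambda^{mL}\le1/T$. Hence

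$$G=p\,\mathbb E[N+U]+\lambda\mathbb EU\ge p(T-mL-1)+\lambda^2G-1 .$$

Averaged over the prior, the benchmark is thus at least $T/(1+\lambda)-CmL$.

Now average over the prior for the learner as well. By (6), either its regret is at least $T/8$ or $\mathbb EN\ge T/4$. Assume the latter.

A pull of a good arm has mean $\omega$ with $\omega(1-\omega)\ge pv/2$. The relative entropy of a bad pull with respect to a good one is therefore at most $2\delta^2pv$. Put $a_i=\mathbb E[N_i\mid i\text{ bad}]$, so that $\sum_ia_i\le2T$. The chain rule and Pinsker's inequality give

$$\mathbb EN_{\rm good}\le\gamma\sum_i\Big(a_i+\frac Tm\sqrt{\delta^2pa_i}\Big)\le\frac T{16}+Cc_0T\le\frac T8 .$$

So $\mathbb EN_{\rm bad}\ge T/8$. By (6), the average regret is at least $c\delta T-CmL\ge c\sqrt{KmT}/L$. ∎

### A.6 Proof of Proposition 10

In Steps 1–5, the constants $C$ and $O(\cdot)$ do not depend on $\eta$, which is taken sufficiently small. Put

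$$N=\lfloor T/5\rfloor,\qquad p=\eta/k,\qquad\lambda=1-1/m,\qquad\delta=c_0\sqrt{m/(pN)} .$$

The constant $c_0\le1$ is chosen in Step 6. We have $k/m\le\eta$ and $1/p\le m$. The assumption on $T$ makes $\delta m^5$ as small an absolute constant as we wish.

#### Step 1: the instances

Time is divided into frames $j=1,\dots,N$ of five rounds. Each frame has a *choice round*, followed by four *collection rounds* labelled $(a,z)\in\{1,2\}\times\{0,1\}$.

There are $k$ *slow arms*, each alive ($x=1$) or dead ($x=0$). All are dead in frame $0$, and they change only between frames. The unknown parameter is $\sigma\in\{\pm1\}^k$, with $\sigma_{2l}=-\sigma_{2l-1}$ for every $l$.

For arm $i$, put $g_j=1+\sigma_i\delta(-1)^j$. From state $x$ in frame $j-1$, the arm is alive in frame $j$ with probability $g_jp/m+x\lambda g_j/g_{j-1}$. Birth probabilities are at most $2p/m$, and death probabilities lie in $[1/(2m),2/m]$. By induction,

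$$\mathbb P_\sigma(\text{alive in frame }j\mid\text{state }x\text{ in frame }j-n)=g_j\,p(1-\lambda^n)+x\lambda^n\frac{g_j}{g_{j-n}}.\tag{7}$$

There are also three *bit arms* and a *default arm*. At the start of frame $j$, bit arm number $j\bmod3$ draws a fair bit $\xi_j$ and holds it for three frames. Set $\varepsilon=10^{-3}$, $J_0=5$, $J_1=3$, $J_2=6/5$, and $J_n=0$ for $n\ge3$. The rewards in frame $j$ are as follows.

| Arm | Choice round | Round $(a,z)$ |
|---|---|---|
| slow, in state $x$ | $\frac12+\varepsilon(3+2J_1+2J_2+x)$ | $0$ |
| holding $\xi_j$ | $\frac12$ | $\mathbf 1\{\xi_j=z\}$ |
| holding $\xi_{j-l}$, $l\in\{1,2\}$ | $0$ | $\mathbf 1\{l=a,\ \xi_{j-l}=z\}$ |
| default | $0$ | $1-2\varepsilon J_a$ |

Including a clock in each state makes the arms time-homogeneous, with periods $10$, $15$ and $5$. Each has at most $30$ states and is $30m$-mixing.

#### Step 2: the auxiliary arms put a price on spacing

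List all pulls of slow arms. The *spacing* $n\ge0$ of a pull is the number of frames since the previous pull in the list, or since frame $0$. Put $\kappa(n)=n-3+J_n$, so that

$$\kappa(0)=2,\qquad\kappa(1)=1,\qquad\kappa(2)=\tfrac15,\qquad\kappa(n)=n-3\quad(n\ge3).$$

The *score* is $\Sigma=\sum(x-\kappa(n))$ over the list, where $x$ is the observed state. With $\nu=2/5$, we have $1-\kappa(n)\le\nu n$ for all $n$. Inserting a pull into the list lowers $\sum(3+x-J_n)=\Sigma+\sum n$ by at most $7$.

**Lemma 11.** *There is a number $A_T$, depending only on $T$, such that every policy earns at most $A_T+\varepsilon\mathbb E\Sigma+C$ in expectation. Any rule that pulls slow arms with spacings in $\{2,3\}$ throughout the horizon can be completed to a policy earning at least $A_T+\varepsilon\mathbb E\Sigma-C$.*

*Proof.* Measure rewards in units of $\varepsilon$. Take them relative to $1/2$ in choice rounds and relative to the default arm in collection rounds.

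Call a pull *proper* in two cases. In a choice round, it must select a slow arm or the holder of the fresh bit. In a collection round, it must select the default arm or a bit arm already known to pay $1$. Every other pull has conditional mean at most $-400$. A bit first seen through an improper pull yields at most $24$ later.

Let $s_j$ indicate that a slow arm is pulled in choice round $j$, and let $x_j$ be its state. Consider those of $\xi_j,\xi_{j-a}$ that were seen in their own choice rounds. Since $s_j$ is chosen before $\xi_j$ is seen, the expected number of distinct values among them is at most $\frac12\mathbb E[3-s_j-s_{j-a}-s_js_{j-a}]$. Each distinct value yields $2J_a$.

On summing over frames, the linear terms cancel the bonus $2J_1+2J_2$ of the slow arms. The expected total is at most

$$3(J_1+J_2)N+\mathbb E\sum_js_j(3+x_j-J_1s_{j-1}-J_2s_{j-2})-300\,\mathbb E\#\{\text{improper pulls}\}+C .$$

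The sum over $j$ is at most $C+\sum(3+x-J_n)$, taken over the list of proper slow pulls. Adding the improper slow pulls to this list costs at most $7$ each. Since $\sum n\le N$, the upper bound follows.

For the lower bound, look at the fresh bit in every unused choice round and collect every reward known to be $1$. All the estimates above are then equalities up to $C$. ∎

#### Step 3: a value function for the unperturbed model

In this step $\delta=0$. Put $\Gamma\omega=p+\lambda(\omega-p)$ coordinatewise, and extend functions on $\{0,1\}^k$ multilinearly. Then $f(\Gamma^n\omega)$ is the expectation of $f$ after $n$ frames, starting from independent states with means $\omega$.

The *queue policy* pulls the slow arm at the head of a queue. If it is alive, the policy keeps it there and waits two frames. Otherwise it moves the arm to the back and waits three frames. The states at pull times, listed in queue order, form an irreducible finite chain. Its Poisson equation provides $\rho$ and $W$ with $W(0)=0$ and

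$$W(1,\omega)=2\nu-2\rho+W(\Gamma^2(1,\omega)),\qquad W(0,\omega)=-3\rho+W(\Gamma^3(\omega,0)).\tag{8}$$

Here $\rho$ is the long-run score per frame, so $0\le\rho\le kp=\eta$.

Let $H$ be the number of frames until all slow arms are dead. Put $F(x)=(\nu-\rho)\mathbb E_xH$, and let $|x|$ count the living arms. By multilinearity, exchanging positions $a$ and $a+1$ gives

$$W(\dots,y,z,\dots)-W(\dots,z,y,\dots)=(y-z)D_a,$$

where $D_a$ depends only on the other coordinates. Ahmad et al. (2009) use such exchanges for the queue policy with constant spacing.

**Lemma 12.**

1. *$0\le F(x)\le m|x|$ and $|W(x)-F(x)|\le Ck|x|$.*
2. *If at most one coordinate of $\omega$ exceeds $p$, then $\Delta(\omega):=\rho+W(\omega)-W(\Gamma\omega)=\nu\max_i\omega_i+O(\eta)$.*
3. *If the arguments of $D_a$ are at most $p$, except possibly the one in position $1$, then $0\le D_a\le C$.*

*Proof.* (1) The number of living arms has drift $(\eta-|x|)/m$. Hence $\mathbb E_x\sum_{j<H}|X_j|\le2m|x|$. This bounds $F$, and shows that at most $2|x|$ deaths are expected up to time $H$.

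In a stretch of frames before $H$ that contains no death, some arm is alive throughout. The queue policy then makes at most $k$ dead pulls in that stretch. Let $\theta\le H+2$ be the first pull time at or after $H$. Iterating (8) gives

$$W(x)=(\nu-\rho)\mathbb E\theta-3\nu\,\mathbb E\#\{\text{dead pulls before }H\}+\mathbb EW(X_\theta).$$

For $x\ne0$, this equals $F(x)+O(k|x|)+\mathbb EW(X_\theta)$. Moreover $\mathbb E|X_\theta|\le2\eta/m$. Taking the maximum of $|W(x)|/|x|$ shows that this maximum is at most $Cm$. Hence $|\mathbb EW(X_\theta)|\le C$, as required.

(2) The quantity $\rho+F(x)-F(\Gamma x)$ equals $\nu$ for $x\ne0$ and is $O(\eta)$ for $x=0$. At most $(|x|+\eta)/m$ arms are expected to change in one frame. By (1), replacing $F$ by $W$ therefore adds at most $Ck(1+|x|)^2/m$ in absolute value. Now average over $x\sim\omega$.

(3) For $a\ge2$, equation (8) gives

$$D_a=\omega_1\lambda^2D_a'+(1-\omega_1)\lambda^3D_{a-1}'',$$

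where the primes denote evaluation at other admissible arguments. Since $\lambda<1$, we get $\sup|D_a|\le\sup|D_{a-1}|$. For the same reason, nonnegativity passes from $D_{a-1}$ to $D_a$.

By (8) and (2), $W(0,1,\omega)=W(1,\omega,0)-3\nu+O(\eta)$. Therefore

$$D_1=3\nu+O(\eta)-[W(1,\omega,0)-W(1,0,\omega)].$$

Moving the zero by adjacent exchanges bounds the bracket in absolute value by $kp\sup|D_1|=\eta\sup|D_1|$. Thus $D_1=3\nu+O(\eta)>0$. ∎

Since a living arm survives at least $m$ frames on average, part (1) also gives

$$m/4\le G(\omega):=W(1,\omega)-W(0,\omega)\le Cm\qquad\text{for }\omega\in[0,p]^{k-1}.\tag{9}$$

#### Step 4: deviations are costly

Condition on the bits and on the learner's random seed. We divide the interaction with the slow arms into *steps*, disclosing extra information for the analysis.

A step consists of a spacing $n$ and a pull, both determined by what has been disclosed so far. The *position* $b$ between steps is the decreasingly sorted vector of probabilities that the arms are alive, computed with $\delta=0$. It will always have one of two forms:

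- a *search* position, with all coordinates at most $p$;
- a *leader* position, with one coordinate equal to $1$ and the others at most $p$.

If there is a leader and another arm is pulled, we also disclose the leader's state. If the leader is alive and the pulled arm is dead, the step ends. Otherwise we make a *full disclosure*. It reveals all slow arms from the current frame until the first frame in which all are dead, $H$ frames later. Pulls during this stretch belong to the same step, and the next position is $0$.

Credit a step with $Y=x$, the state of the pulled arm, unless there is a full disclosure. In that case credit it with $Y=8+(\nu-\rho)H$.

If any slow pull follows a full disclosure, insert a fictitious pull at the end of the last disclosed frame. This costs at most $7$, and the next spacing is counted from there. The pulls after the first one in the step score at most $\nu$ per disclosed frame within the horizon. As $0\le\rho\le\nu$, we obtain pathwise

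$$\Sigma-\rho N\le\sum_{\rm steps}\big(Y-\kappa(n)-\rho n\big).\tag{10}$$

Let $n_b=2$ in leader positions and $n_b=3$ in search positions. Define

$$\psi_b(n)=W(\Gamma^nb)-\kappa(n)-\rho n,\qquad\Psi(b)=\psi_b(n_b).$$

Then $|\Psi|\le Cm$. By (8), $1+\Psi(1,\omega)=W(1,\omega)$ and $\Psi(\omega,0)=W(0,\omega)$.

A step is *regular* if $n=n_b$ and it pulls the leader when there is one. Let $U=Y+\Psi(b')$, where $b'$ is the next position. Let $\mathbb E_0$ denote conditional expectation given the past with $\delta=0$. We claim that

$$\mathbb E_0U-\kappa(n)-\rho n-\Psi(b)\le\begin{cases}0&\text{for a regular step,}\\-(n+1)/30&\text{otherwise,}\end{cases}\tag{11}$$

with equality for the steps of the queue policy.

*Choice of spacing.* We have $\psi_b(n)-\psi_b(n+1)=\kappa(n+1)-\kappa(n)+\Delta(\Gamma^nb)$. Up to $O(\eta)$, Lemma 12(2) gives the following values of $\Psi(b)-\psi_b(n)$.

| $n$ | 0 | 1 | 2 | 3 |
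|---|---|---|---|---|
| leader | 1 | 2/5 | 0 | 1/5 |
| search | 2 | 1 | 1/5 | 0 |

Each further unit of spacing adds at least $1-O(\eta)$. So $\Psi(b)-\psi_b(n)\ge(n+1)/25$ for $n\ne n_b$.

*Choice of arm.* Put $\omega=\Gamma^nb$. If the leader is pulled, then $\mathbb E_0U=W(\omega)$. If arm $i$ is pulled in a search position, then $\mathbb E_0U=W(\omega_i,\omega_{-i})\le W(\omega)$ by Lemma 12(3), with equality for the head of the queue.

Suppose finally that there is a leader and another arm is pulled. Let $X\sim\omega$ be the current configuration. A full disclosure has probability at most $n/m+p$.

Without a full disclosure, the pulled zero moves to the back and the leader's reward is missed. By Lemma 12(3), $U$ is then at most the conditional mean of $W(X)$, minus $1$, plus $C\eta$.

With a full disclosure, $\mathbb E_0[U\mid X]=8+F(X)\le W(X)+Ck(1+|X|)$. The conditional mean of $|X|$ on this event is at most $3$.

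Combining the two cases gives $\mathbb E_0U\le W(\omega)-1+C\eta(n+1)$. This proves (11).

#### Step 5: effect of the perturbation

Consider a regular step that pulls arm $i$ in frame $j$, where the state of that arm was last disclosed $l$ frames earlier. Put $v=p(1-\lambda^l)$. Either the arm was last seen dead, or $l=2$.

In both cases, (7) shows that the probability of finding it alive differs from its unperturbed value by exactly $\sigma_i\delta(-1)^jv$. The mean of $U$ changes by $\sigma_i\delta(-1)^jvG$, with $G$ as in (9). The observation has variance at least $cv$, so the relative entropy between the two signs of $\sigma_i$ is at most $C\delta^2v$.

Let $Z_i=\sum(-1)^jvG$, summed over the regular pulls of arm $i$. Their lags cover disjoint time intervals. Hence, pathwise,

$$\sum v\le pN/m,\qquad|Z_i|\le CpN.\tag{12}$$

Now consider an irregular step, and compare any two of our models, including the one with $\delta=0$. The outcome is a function of the configuration at the start of the step and of the next $n+H$ transitions. By (7), the initial configuration contributes relative entropy at most $C\delta^2kp$. Each transition contributes at most $C\delta^2km$.

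The drift argument of Lemma 12 gives $\mathbb E_xH\le Cm|x|$ in all these models. The relative entropy of the step is therefore at most $C\delta^2m^3(n+1)$.

The bound $\sup_x\mathbb E_xH\le Cmk$ and the Markov property give $\mathbb EH^2\le Cm^4$, and so $\mathbb EU^2\le Cm^4$. Since $\mathcal H$ is at most the relative entropy, Cauchy–Schwarz shows that the mean of $U$ changes by at most

$$C\delta m^{7/2}\sqrt{n+1}\le(n+1)/60 .$$

Let $B$ be the sum of $n+1$ over the irregular steps. Telescoping $\Psi$ in (10) and (11) gives

$$\mathbb E_\sigma\Sigma\le\rho N+Cm-\frac{\mathbb E_\sigma B}{60}+\delta\sum_i\sigma_i\mathbb E_\sigma Z_i.\tag{13}$$

If $\sigma$ and $\sigma'$ differ in one pair of arms, the chain rule for the disclosed history gives

$$\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma'})\le C\delta^2pN/m+C\delta^2m^3\,\mathbb E_\sigma B.\tag{14}$$

#### Step 6: comparison with an informed player

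Under the queue policy, the parity of the frame changes exactly when the head of the queue changes. Since $k$ is even, each arm is always pulled at the same parity. A player who knows $\sigma$ can order every pair so that $\sigma_i(-1)^j=1$ at all pulls.

This player makes at least $N/3-1$ slow pulls. At most $2\eta N$ of them find a living arm, in expectation. Apart from the first $k$, every pull from a search position has lag at least $k$, and hence $v\ge pk/(2m)$. At least $N/4$ such pulls are expected. By (9) and the equality case of (11), the player's expected score is at least

$$\rho N-Cm+\delta kpN/32.\tag{15}$$

Recall that $kp=\eta$. Suppose that the learner's regret is at most $\delta\eta N$ for every $\sigma$, since otherwise we are done. Lemma 11 together with (12), (13) and (15) gives $\mathbb E_\sigma B\le C(\delta N+m)\le C\delta N$. Since $1/p\le m$, the right side of (14) is at most $Cc_0^2(1+\delta m^5)\le Cc_0^2$.

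Draw $\sigma$ uniformly. For each $i$, match every $\sigma$ with the vector obtained by flipping the pair that contains $i$. Pinsker's inequality and (12) show that the average of $\sigma_i\mathbb E_\sigma Z_i$ is at most $Cc_0pN$.

Choose $c_0$ so that this is at most $pN/64$. By (13), (15) and Lemma 11, the average regret is at least

$$\varepsilon\delta\eta N/64-Cm\ge c\sqrt{kmT}.$$

An added arm of reward zero only creates further improper pulls in Lemma 11. ∎

### A.7 Proof of Theorem 8

Let $k$ be the largest even integer not exceeding $K-4$. If $k\le\eta\lfloor\tau/30\rfloor$, apply Proposition 10 with $m=\lfloor\tau/30\rfloor$.

Otherwise $\tau\le CK$. Put $m=\min\{\tau,\lfloor K/(256L)\rfloor\}$. If $m\ge2$, then $m\ge c\tau/L$, and Proposition 9 gives the claim.

If $m\le1$, then $\tau\le CL$. The lower bound $c\sqrt{KT}$ for i.i.d. Bernoulli arms, valid for $T\ge K\ge2$ (Auer et al., 2002), then suffices. ∎
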